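# Existence Theorems for Non-symmetric Kernels without the Continuity Principle

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Given a kernel $G$, a compact set $K$ and a function $f$, the fundamental existence problem of potential theory asks for a measure $\mu$ on $K$ such that

$$G\mu\ge f\ \text{ nearly everywhere on }K,\qquad G\mu\le f\ \text{ on the support of }\mu. \tag{G}$$

For symmetric kernels it is solved by minimizing the Gauss integral ([5], [13]). Without symmetry this method is not available. M. Kishi [9], [10] and M. Nakai [12] solved (G) for lower semicontinuous kernels whose adjoint $\check G$ satisfies the continuity principle. M. Yamasaki [14] added linear constraints, for finite continuous kernels, and left open the case of general equality constraints (his Problem II′). The role of the continuity principle in another theorem of Kishi was examined in [7]. Related questions are treated in [3] and [11], which we have not been able to consult.

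Our purpose is to find the condition on which the existence theorem really depends. We work on a compact metric space, with non-negative kernels that are continuous in the extended sense, finite off the diagonal and positive on it. Kernels that are merely lower semicontinuous are not treated. We call a measure *moderate* if the energy of each of its restrictions is at most a fixed multiple of the mass of that restriction. The main result is the following.

*Let $N$ be a symmetric kernel which is infinite on the diagonal. Problem* (G) *with $f=1$ is solvable on every compact set for every kernel $G$ with $G+\check G=2N$ if and only if the $N$-potential of every moderate measure is finite nearly everywhere.*

In §3 we show that this finiteness condition is equivalent to a lower envelope theorem. In §4 we deduce existence for any single kernel satisfying it, and in §5 we prove the converse stated above. In §6 we see that the condition follows from Kishi's hypothesis, and also holds whenever the symmetric part is of positive type. We give there an explicit $N$ for which it fails. In §7 we show that a symmetric kernel of positive type in our class is always consistent in the sense of B. Fuglede. In §8 we determine the equality constraints for which Problem II′ is solvable for all continuous data.

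## § 2. Preliminaries

Let $E$ be a compact metric space with distance $d$, and let $\Delta$ be the diagonal of $E\times E$. Measures are non-negative Radon measures unless called signed. We write $|\mu|$ for the total mass of $\mu$, $S\mu$ for its support and $\mu_B$ for its restriction to $B$. For a compact set $A$ we put
$$A(\varepsilon)=\{y;\ 0<d(y,A)\le\varepsilon\}.$$

A *kernel* is a continuous mapping $G:E\times E\to[0,\infty]$ which is finite off $\Delta$ and strictly positive on $\Delta$. It is *singular* if $G=\infty$ on $\Delta$. We set $\check G(x,y)=G(y,x)$ and $N=(G+\check G)/2$. Potential and energy are defined by
$$G\mu(x)=\int G(x,y)\,d\mu(y),\qquad I(\mu)=\int G\mu\,d\mu=\int N\mu\,d\mu .$$
The function $(x,\mu)\mapsto G\mu(x)$ is lower semicontinuous, the measures being given the vague topology.

For a compact set $K$, put
$$\operatorname{cap}K=\sup\{2|\mu|-I(\mu);\ S\mu\subset K\}.$$
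We use the following facts from [5], §2. The capacity is finite, subadditive, and continuous along decreasing sequences of compact sets. A measure $\mu$ of finite energy on $K$ satisfies $|\mu|^2\le I(\mu)\operatorname{cap}K$. There is a *capacitary measure* $\gamma$ on $K$, with
$$|\gamma|=I(\gamma)=\operatorname{cap}K,\qquad N\gamma\le1\ \text{ on }S\gamma .$$

A property holds *nearly everywhere* (n.e.) if the Borel set where it fails is null for every measure of finite energy. Equivalently, that set contains no compact set of positive capacity. A solution of (G) with $f=1$ is called an *equilibrium measure* of $K$.

We say that $\mu$ is *$c$-moderate* if
$$I(\mu_B)\le c\,\mu(B)\quad\text{for every Borel set }B,$$
and *moderate* if this holds for some $c>0$. This is a testing condition of the kind used in [8]. It passes to restrictions, and it holds whenever $G\mu\le c$ on $S\mu$. A $c$-moderate measure satisfies
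$$\mu(K)\le c\operatorname{cap}K\quad\text{for every compact }K. \tag{1}$$

LEMMA 1. *If $G$ is singular, $K$ is compact and $0\le t\le\operatorname{cap}K$, then there is a compact set $P\subset K$ with $t/2\le\operatorname{cap}P\le t$.*

PROOF. Let $t>0$. Compact sets of sufficiently small diameter have capacity at most $t/2$. Write $K$ as a finite union of such sets and add them one at a time. By subadditivity, the first union of capacity at least $t/2$ has capacity at most $t$.

If $\lambda$ has finite energy and no atoms, then $\Delta$ is $\lambda\otimes\lambda$-null, so that
$$\lim_{r\to0}\iint_{d(x,y)\le r}N\,d\lambda\,d\lambda=0. \tag{2}$$
The next proof uses the familiar device of random thinning.

LEMMA 2. *Let $\lambda\ne0$ have finite energy and no atoms, and let $\mu$ be any measure. Then $S\lambda$ contains a compact set $A$ with $\operatorname{cap}A>0$ and $\mu(A)=0$.*

PROOF. Put $J(\lambda)=2|\lambda|-I(\lambda)$. Multiplying $\lambda$ by a constant, we may suppose $J(\lambda)>0$. Given $\varepsilon>0$, set $t=(\operatorname{cap}E+\varepsilon)/\varepsilon$ and choose $p\in(0,1)$ with $tp|\mu|\le\varepsilon/3$. By (2) there are finitely many disjoint compact sets $Q_i\subset S\lambda$ with
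$$\lambda\Big(E\setminus\bigcup Q_i\Big)\le\varepsilon/6,\qquad \sum I(\lambda_{Q_i})\le p\varepsilon/3 .$$
Select each $Q_i$ independently with probability $p$, and let $\lambda'$ be $p^{-1}$ times the restriction of $\lambda$ to the selected sets. The expectation of $J(\lambda')-t\mu(S\lambda')$ is at least $J(\lambda)-\varepsilon$. Since $J(\lambda')\le\operatorname{cap}E$, some outcome satisfies
$$J(\lambda')\ge J(\lambda)-\varepsilon,\qquad \mu(S\lambda')\le\varepsilon .$$

Repeat this operation with $\varepsilon=2^{-n-1}J(\lambda)$, $n=1,2,\dots$. The supports decrease, their capacities remain at least $J(\lambda)/2$, and their $\mu$-measures tend to $0$. Take their intersection for $A$.

LEMMA 3. *Let $\lambda_1,\dots,\lambda_k$ have finite energy, and let $b,\varepsilon>0$. There is a measure $m$ of finite energy such that $m(B)\le b$ implies $\lambda_i(B)\le\varepsilon$ for all $i$.*

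PROOF. Put $\lambda=\sum\lambda_i$, which may have infinite energy. Divide $E$ into $k$ Borel sets, on the $i$-th of which $\lambda\le k\lambda_i$. Choose compact subsets of these whose union $K$ satisfies $\lambda(E\setminus K)\le\varepsilon/2$. The kernel is bounded on the product of two disjoint compact sets, so $I(\lambda_K)<\infty$. Take $m=(2b/\varepsilon)\lambda_K$.

## § 3. Convergence of potentials

We consider two conditions on a kernel $G$.

(M) *$G\sigma<\infty$ n.e. for every moderate measure $\sigma$.*

(L) *If $\mu_n\to\mu$ vaguely and the $\mu_n$ are $c$-moderate with a common $c$, then $\liminf G\mu_n=G\mu$ n.e.*

Condition (L) is a form of the lower envelope theorem, which is classically derived from the continuity principle (cf. [1]).

LEMMA 4. *Suppose that* (L) *fails. Then there are a compact set $A$ of positive capacity and a number $\delta>0$ with the following property. For every $\varepsilon>0$ there is a $1$-moderate measure $\rho$ such that*
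$$|\rho|\le\varepsilon,\qquad S\rho\subset A(\varepsilon),\qquad G\rho>\delta\ \text{ on }A .$$

PROOF. Let $\{\mu_n\}$ violate (L). Dividing by $c$, we may assume $c=1$. The inequality $\liminf G\mu_n\ge G\mu$ holds everywhere, so it is strict on a set charged by some $\lambda$ of finite energy. If $G(x,x)<\infty$, then $G(x,\cdot)$ is finite and continuous, and equality holds at $x$. Hence $\lambda$ has no atoms in that set.

There are therefore $\delta>0$ and a compact set, carrying a non-zero atomless measure of finite energy, on which $G\mu_n>G\mu+2\delta$ for all $n\ge n_0$. By Lemma 2 it contains a compact set $A$ of positive capacity which is null for $\mu+\sum2^{-n}\mu_n$.

Choose $r\le\varepsilon$ so that $U=\{y;\ d(y,A)\le r\}$ satisfies $\mu(U)<\varepsilon$. Let $\varphi:E\to[0,1]$ be continuous, equal to $0$ near $A$ and to $1$ outside $U$. Then $G(\varphi\mu_n)\to G(\varphi\mu)$ uniformly on $A$. For some large $n$ we thus have
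$$\mu_n(U)<\varepsilon,\qquad G(\mu_n)_U>\delta\ \text{ on }A .$$
Since $\mu_n(A)=0$, the potentials of the restrictions of $\mu_n$ to $\{y;\ s\le d(y,A)\le r\}$ increase to $G(\mu_n)_U$ as $s\downarrow0$. They are continuous on $A$, so one of them exceeds $\delta$ throughout $A$. The corresponding restriction serves as $\rho$.

THEOREM 1. *Conditions* (M) *and* (L) *are equivalent.*

PROOF. Applying (L) to $\mu_n=\sigma/n$ gives (M).

Suppose that (L) fails. Using Lemma 4 with rapidly decreasing values of $\varepsilon$, choose $\rho_1,\rho_2,\dots$ with disjoint supports so that $|\rho_n|\le2^{-n}$ and $N\rho_n\le2^{-n}$ on $S\rho_1\cup\dots\cup S\rho_{n-1}$. For $\sigma=\sum\rho_n$ we have
$$I(\sigma_B)\le\sum_n I((\rho_n)_B)+2\sum_m\int_B\sum_{n>m}N\rho_n\,d\rho_m\le3\sigma(B).$$
Thus $\sigma$ is moderate, while $G\sigma=\infty$ on $A$.

## § 4. Existence theorems

Let $F$ be a second compact metric space, let $\Phi$ be a finite continuous function on $E\times F$, and let $g\in C(F)$. We write
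$$\Phi\nu(x)=\int\Phi(x,v)\,d\nu(v),\qquad \check\Phi\mu(v)=\int\Phi(x,v)\,d\mu(x).$$

As in [10] and [14], we use the fixed point theorem of Fan [4] and Glicksberg [6]: a point-to-set mapping of a non-empty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and non-empty convex values, has a fixed point. We leave the kernel unchanged and restrict the measures instead, so that all approximate solutions are moderate.

THEOREM 2. *Let $G$ satisfy* (M), *let $f$ be bounded and upper semicontinuous on $E$, and let $Y$ be a non-empty vaguely compact convex set of signed measures on $F$. Then there are a moderate measure $\mu$ on $E$ and $\nu\in Y$ such that*
$$G\mu+\Phi\nu\ge f\quad\text{n.e. on }E, \tag{3}$$
$$G\mu+\Phi\nu\le f\quad\text{on }S\mu, \tag{4}$$
$$\int(\check\Phi\mu-g)\,d\tau\le\int(\check\Phi\mu-g)\,d\nu\quad\text{for all }\tau\in Y. \tag{5}$$

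PROOF. The set $Y$ is bounded in norm. Fix $c>0$ with $f-\Phi\nu\le c$ for all $\nu\in Y$, and write $w=G\mu+\Phi\nu-f$.

First let $m$ be a measure of finite energy, and let $X=\{\lambda;\ 0\le\lambda\le m\}$, a vaguely compact convex set. The integral $\int w\,d\lambda$ is continuous in $(\lambda,\mu,\nu)\in X\times X\times Y$, because $G$ and $f$ can be approximated by finite continuous functions in $L^1(m\otimes m)$ and $L^1(m)$ respectively. Assign to $(\mu,\nu)$ the set of pairs $(\lambda,\tau)$ such that $\lambda$ minimizes $\int w\,d\lambda$ on $X$ and $\tau$ maximizes $\int(\check\Phi\mu-g)\,d\tau$ on $Y$.

This mapping has a fixed point $(\mu,\nu)$. It satisfies (5), $\mu$ vanishes on $\{w>0\}$, and $\mu=m$ on $\{w<0\}$. As $\{w>0\}$ is open, (4) follows. Hence $\mu$ is $c$-moderate, and (1) gives
$$m\{w<0\}\le|\mu|\le c\operatorname{cap}E .$$

Next let $\alpha$ consist of a finite family of measures of finite energy and a number $\varepsilon>0$. Choose $m$ by Lemma 3 with $b=1+c\operatorname{cap}E$. We obtain $(\mu_\alpha,\nu_\alpha)$ satisfying (4), (5) and
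$$\lambda\{w_\alpha<0\}\le\varepsilon\quad\text{for each }\lambda\text{ in the family}.$$
Direct the indices by enlarging the family and decreasing $\varepsilon$. The resulting net lies in a compact metrizable set; let $(\mu,\nu)$ be a cluster point.

Given $\lambda$ of finite energy, we can select from the net a sequence $(\mu_n,\nu_n)\to(\mu,\nu)$ with $\lambda\{w_n<0\}\le2^{-n}$. Then $\liminf w_n\ge0$ holds $\lambda$-a.e., and $\Phi\nu_n\to\Phi\nu$ uniformly. By Theorem 1, $w\ge0$ holds $\lambda$-a.e. This proves (3).

Every point of $S\mu$ is a limit of points $x_n\in S\mu_n$, so (4) follows by semicontinuity. In particular $\mu$ is moderate. Finally, (5) passes to the limit by continuity.

Condition (M) is inherited by compact subspaces. Taking $Y=\{0\}$, we obtain

COROLLARY 1. *If $G$ satisfies* (M), *then* (G) *is solvable for every compact set $K$ and every bounded upper semicontinuous $f$.*

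When $0\in Y$, relations (4) and (5) yield
$$I(\mu)+\int g\,d\nu\le\int f\,d\mu . \tag{6}$$
This gives a solution of Problem I of [14] for kernels which may be singular.

COROLLARY 2. *Let $G$ satisfy* (M), *let $f$ be bounded and upper semicontinuous, and let $g>0$. Then there are measures $\mu$ on $E$ and $\nu$ on $F$ satisfying* (3), (4), *$\check\Phi\mu\le g$ on $F$ and $\check\Phi\mu=g$ on $S\nu$.*

PROOF. Take $Y=\{\nu\ge0;\ |\nu|\le R\}$. By (6),
$$|\nu|\min g\le\tfrac14(\sup|f|)^2\operatorname{cap}E ,$$
so $|\nu|<R$ for large $R$. Adding a small point mass to $\nu$ in (5) gives $\check\Phi\mu\le g$. Then $\tau=0$ gives equality on $S\nu$.

## § 5. Converse of the existence theorem

Until Theorem 4, $N$ is a symmetric singular kernel which does not satisfy (M). We fix $A$ and $\delta$ as in Lemma 4, applied to $N$.

Let $T$ be a finite continuous symmetric function on $E\times E$ with $0\le T\le N$. A *$T$-splitting* on a compact set $L$ is a kernel $H$ on $L$ such that $H+\check H=2N$ and $H\ge T$. We say that $(L,H)$ has property $\mathrm P(\eta,r,\kappa)$ if, for every $1$-moderate measure $\mu$ on $L$ and every $x\in A$,
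$$H\mu\ge\eta\ \text{ n.e. on }\{y\in L;\ d(x,y)\le r\}\quad\Longrightarrow\quad N\mu(x)\ge\kappa .$$

LEMMA 5. *Let $0<\eta\le1$, and put $\tau=\eta/8$ and $\kappa=\tau^2\delta/72$. For any $T$ and any $r,\varepsilon>0$, there are a compact set $L\subset A(\varepsilon)$ with $\operatorname{cap}L\le\varepsilon$ and a $T$-splitting $H$ on $L$ with property $\mathrm P(\eta,r,\kappa)$.*

PROOF. Take $\rho$ from Lemma 4, supported in $A(\varepsilon)$, with mass so small that
$$|\rho|\le\min(\varepsilon,1),\qquad|\rho|\max T\le1,\qquad |\rho|N(x,y)\le\delta/2\ \text{ if }d(x,y)\ge r/2 .$$
Since $N$ is uniformly continuous on $A\times S\rho$, there are disjoint compact sets $Q_1,\dots,Q_p\subset S\rho$, of diameter at most $r/2$ and with $a_i=\rho(Q_i)>0$, such that $\sum a_i\min_{Q_i}N(x,\cdot)\ge\delta$ on $A$. Call $i$ *near* $x$ if $Q_i$ lies in the closed ball with center $x$ and radius $r$. The other indices contribute at most $\delta/2$, so
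$$\sum_{i\text{ near }x}a_i\min_{Q_i}N(x,\cdot)\ge\delta/2\qquad(x\in A). \tag{7}$$

We first order the $Q_i$, in the manner of the degeneracy ordering of a graph. Put $\rho_i=\rho_{Q_i}$. Since $\rho$ is $1$-moderate, every non-empty set $\Lambda$ of indices contains an $i$ with $\int N(\sum_{l\in\Lambda}\rho_l)\,d\rho_i\le a_i$. Placing such an index last and repeating, we arrange that
$$\int N(\rho_1+\dots+\rho_i)\,d\rho_i\le a_i\quad\text{for all }i .$$
The compact set
$$Q_i'=\{y\in Q_i;\ N(\rho_1+\dots+\rho_i)(y)\le2\}$$
then has $\rho$-measure at least $a_i/2$. Choose finitely many disjoint compact sets $Q_{ij}\subset Q_i'$, of total measure at least $a_i/3$, so small that the oscillation of $N(y,\cdot)$ on $Q_{ij}$ is at most $1$ whenever $y\in Q_l$ and $l\ne i$.

Next fix $i$. We define $X_{ij}$, $P_{ij}$ and $\gamma_j$ successively in $j$. Put
$$X_{ij}=\{y\in Q_{ij};\ N(\gamma_1+\dots+\gamma_{j-1})(y)\le1\}.$$
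By (1), $\operatorname{cap}X_{ij}\ge\rho(X_{ij})$. Lemma 1 therefore provides a compact set $P_{ij}\subset X_{ij}$ with
$$\tfrac12\tau\rho(X_{ij})\le\operatorname{cap}P_{ij}\le\tau\rho(X_{ij}). \tag{8}$$
Let $\gamma_j$ be a capacitary measure of $P_{ij}$, and put $\gamma=\sum_j\gamma_j$. Then $I(\gamma)\le3|\gamma|$, and
$$\sum_j\rho(Q_{ij}\setminus X_{ij})\le\int N\gamma\,d\rho_i=\int N\rho_i\,d\gamma\le2|\gamma| .$$
Together with (8), this gives $a_i/3\le(2/\tau+2)|\gamma|\le4|\gamma|/\tau$. Consequently a capacitary measure $\beta_i$ of $\bigcup_jP_{ij}$ satisfies
$$|\beta_i|\ge|\gamma|/3\ge\tau a_i/36 . \tag{9}$$

Set $L_i=S\beta_i$ and $L=\bigcup L_i$. By (8), $\operatorname{cap}L\le\tau|\rho|\le\varepsilon$. Define $H=N$ on $L_i\times L_i$. For $l<i$, define $H=2N-T$ on $L_i\times L_l$ and $H=T$ on $L_l\times L_i$. This is a $T$-splitting.

Finally let $\mu$ be $1$-moderate on $L$. By (1) and (8), $\mu(P_{lj})\le\tau\rho(Q_{lj})$. At a point $y\in L_i$, the sets $L_l$ with $l<i$ thus contribute to $H\mu$ at most
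$$2\tau\big(N(\rho_1+\dots+\rho_{i-1})(y)+|\rho|\big)\le6\tau .$$
Those with $l>i$ contribute at most $\tau|\rho|\max T\le\tau$. If $H\mu\ge\eta=8\tau$ n.e. on $L_i$, it follows that $N\mu_{L_i}\ge\tau$ n.e. there. Hence, by (9),
$$\mu(L_i)\ge\int N\beta_i\,d\mu_{L_i}=\int N\mu_{L_i}\,d\beta_i\ge\tau^2a_i/36 .$$
Applying this to the indices near $x$ and using (7), we obtain $N\mu(x)\ge\kappa$.

LEMMA 6. *Lemma 5 remains true with $3$ in place of $\kappa$.*

PROOF. Let $\kappa$ be the constant of Lemma 5 for $\eta/2$, and take an integer $q\ge3/\kappa$. Choose successively disjoint sets $L^1,\dots,L^q\subset A(\varepsilon)$, with $T$-splittings $H^n$ having property $\mathrm P(\eta/2,r,\kappa)$. By taking the parameter $\varepsilon$ of Lemma 5 small at each step, we ensure that $\operatorname{cap}L^n\le\varepsilon/q$ and
$$(\max T)\operatorname{cap}L^n\le\frac\eta{2q},\qquad 2N\operatorname{cap}L^n\le\frac\eta{2q}\ \text{ on }L^m\times L^n\quad(m<n).$$

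On $L=\bigcup L^n$ define $H=H^n$ on $L^n\times L^n$. For $m<n$, define $H=T$ on $L^n\times L^m$ and $H=2N-T$ on $L^m\times L^n$. If $\mu$ is $1$-moderate on $L$, then $H\mu\le H^n\mu_{L^n}+\eta/2$ on $L^n$. Under the hypothesis of $\mathrm P(\eta,r,3)$, each $L^n$ therefore contributes at least $\kappa$ to $N\mu(x)$.

We now attach to $A$ two sequences of sets, $B_k$ and $C_k$. Mass on $B_k$ raises the potential on $A$, mass on $C_k$ keeps $B_k$ empty, and mass on $A$ drives mass away from $C_k$. As a result, $A$ can be neither charged nor uncharged.

THEOREM 3. *If a symmetric singular kernel $N$ does not satisfy* (M), *then there are a kernel $G$ on $E$ with $G+\check G=2N$ and a compact set $K\subset E$ which has no equilibrium measure for $G$.*

PROOF. Put
$$T_k=(1-2^{-k})\min(N,k),\qquad \eta_k=4^{-k}.$$
We choose compact sets $C_1,B_1,C_2,B_2,\dots$ in this order, and call them *blocks*. Both $C_k$ and $B_k$ are supplied, with their splittings, by Lemma 6 with $T=T_k$ and $\eta=\eta_k$. For $C_k$ we use $r=1$. For $B_k$ we use a number $r_k>0$, fixed after $C_k$ has been chosen, such that:

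(a) if $x\in A$ and $d(x,y)\le r_k$, then $|N(x,z)-N(y,z)|\le\eta_k/\operatorname{cap}E$ for all $z$ in the blocks preceding $B_k$, and $|T_k(x,z)-T_k(y,z)|\le\eta_k/\operatorname{cap}E$ for all $z\in E$.

Taking $\varepsilon$ small at each step, we make the blocks disjoint and arrange that:

(b) $C_k\cup B_k\subset A(1/k)$, $B_k\subset A(r_k)$ and $\operatorname{cap}C_k\le\eta_k/(4k)$;

(c) if $D$ is the $n$-th block and $D'$ is an earlier one, then $2N\operatorname{cap}D\le2^{-n}\eta_n$ on $D'\times D$.

Let $K$ be the union of $A$ and all the blocks. It is compact, and every block is open and closed in $K$. Put $G=N$ on $A\times A$, and use the chosen splitting within each block. If $z\in C_k\cup B_k$ and $y$ lies in $A$ or in a later block than $z$, set
$$G(y,z)=\begin{cases}T_k(y,z)&\text{if }z\in C_k\text{ and }y\notin B_k,\\ 2N(y,z)-T_k(y,z)&\text{otherwise,}\end{cases}$$
and $G(z,y)=2N(y,z)-G(y,z)$.

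Near a point outside $A\times A$, $G$ is given by a single continuous expression. For each $k$, the inequalities $T_k\le G\le2N-T_k$ hold in a neighborhood of $A\times A$ in $K\times K$. The $T_k$ increase to $N$, locally uniformly off $\Delta$. Hence $G$ is a singular kernel on $K$, and $G+\check G=2N$.

Suppose that $\mu$ is an equilibrium measure of $K$. It is $1$-moderate, so $|\mu|\le\operatorname{cap}E$. By (1) and (c), the blocks following $C_k$ contribute at most $\eta_k$ to $G\mu$ on $C_k$, and likewise for $B_k$.

First consider the case $\mu(A)=0$. We show by induction that $\mu(B_k)=0$ for every $k$. Assume this for the indices less than $k$. On $C_k$, the earlier blocks then contribute at most
$$\sum_j j\operatorname{cap}C_j\le1/12 .$$
Thus $G\mu_{C_k}\ge1-1/12-\eta_k\ge\eta_k$ n.e. on $C_k$, and Lemma 6 gives $N\mu_{C_k}\ge3$ on $A$. By (a) and (b), $N\mu_{C_k}\ge2$ on $B_k$. Since $G\ge N$ on $B_k\times C_k$, we have $G\mu\ge2$ on $B_k$, whence $\mu(B_k)=0$.

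It follows that $\mu$ is carried by the $C_k$. Then $G\mu\le1/12$ on $A$, which is impossible because $\operatorname{cap}A>0$.

Secondly consider the case $\mu(A)>0$. The number
$$b=\min_{x\in S\mu_A}\int\min(N(x,z),1)\,d\mu_A(z)$$
is positive. Fix $k$ with $k\mu(A)\ge1$ and $2^{-k}b\ge9\eta_k$. Since $G\ge N$ on $C_k\times A$, we have $N\mu_A\le1$ on $S\mu\cap C_k$. Therefore
$$\int N\mu_{C_k}\,d\mu_A=\int N\mu_A\,d\mu_{C_k}\le\mu(C_k)\le\eta_k\,\mu(A).$$
So there is a point $x\in S\mu_A$ with $N\mu_{C_k}(x)\le\eta_k$.

Let $y\in B_k$ satisfy $d(x,y)\le r_k$, and let $\mu'$ be the part of $\mu$ on the blocks preceding $C_k$. For $z$ in one of those blocks, $G(x,z)$ and $G(y,z)$ are given by the same $2$-Lipschitz function of $N$. Using (a), we find
$$G\mu'(y)\le G\mu'(x)+2\eta_k,$$
$$G\mu_{C_k}(y)\le2N\mu_{C_k}(y)\le4\eta_k,$$
$$G\mu_A(y)=T_k\mu_A(y)\le N\mu_A(x)-2^{-k}b+\eta_k .$$
The blocks following $B_k$ add at most $\eta_k$. Since $G\mu'(x)+N\mu_A(x)\le G\mu(x)\le1$, we obtain
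$$G\mu(y)\le G\mu_{B_k}(y)+1-2^{-k}b+8\eta_k\le G\mu_{B_k}(y)+1-\eta_k .$$
Thus $G\mu_{B_k}\ge\eta_k$ n.e. on the part of $B_k$ within distance $r_k$ of $x$. Lemma 6 gives $N\mu_{B_k}(x)\ge3$. As $G\ge N$ on $A\times B_k$, this contradicts $G\mu(x)\le1$.

It remains to extend $G$ to $E\times E$. Give $\min(G,\check G)$ the value $\infty$ on $\Delta$, and extend it by Tietze's theorem to a continuous $h:E\times E\to[0,\infty]$. Replace $h$ by $\min(h,\check h,N)$. Extend $G-N$ to a real continuous antisymmetric function on the complement of $\Delta$, truncate it at $\pm(N-h)$, and add $N$. The result agrees with $G$ on $K\times K$ off $\Delta$ and has symmetric part $N$. It is at least $h$, so it tends to $\infty$ on $\Delta$.

We can now state the main theorem.

THEOREM 4. *For a symmetric singular kernel $N$, the following are equivalent.*

(i) *For every kernel $G$ with $G+\check G=2N$, every compact set has an equilibrium measure.*

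(ii) *For every kernel $G$ such that $a^{-1}N\le G+\check G\le aN$ for some $a>0$, problem* (G) *is solvable for every compact set and every bounded upper semicontinuous $f$.*

(iii) *$N$ satisfies* (M).

(iv) *$N$ satisfies* (L).

PROOF. Clearly (ii) implies (i). Theorem 3 shows that (i) implies (iii), and Theorem 1 that (iii) and (iv) are equivalent. A kernel $G$ as in (ii) has the same moderate measures and exceptional sets as $N$, and $G\le aN$. Under (iii) it therefore satisfies (M), and Corollary 1 applies.

REMARK 1. Condition (M) is necessary for the whole class of kernels with a given symmetric part, not for an individual member. The kernel $N$ itself always has equilibrium measures, namely its capacitary measures.

## § 6. Sufficient conditions

Recall that $\check G$ satisfies the *continuity principle* if $\check G\lambda$ is finite and continuous on $E$ whenever its restriction to $S\lambda$ is so. The kernel $N$ is of *positive type* if $2\int N\mu\,d\lambda\le I(\mu)+I(\lambda)$ for all measures $\mu$ and $\lambda$.

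PROPOSITION 1. *Each of the following conditions implies that $G$ satisfies* (M).

(C. 1) *$\check G$ satisfies the continuity principle.*

(C. 2) *Every compact set of positive capacity carries a measure $\lambda\ne0$ with $\check G\lambda$ bounded on $E$.*

(C. 3) *The symmetric part $N$ is of positive type.*

(C. 4) *The sum of any two measures of finite energy has finite energy.*

PROOF. Let $\lambda\ne0$ have finite energy. By Lusin's theorem, $\check G\lambda$ is finite and continuous on a compact set $K\subset S\lambda$ with $\lambda(K)>0$. On $K$ it is the sum of the lower semicontinuous functions $\check G\lambda_K$ and $\check G\lambda_{E\setminus K}$, so both are continuous there. Thus (C. 1) implies (C. 2). Evidently (C. 3) implies (C. 4).

Let $\sigma$ be moderate, and suppose that $G\sigma=\infty$ on a compact set of positive capacity. Under (C. 2), that set carries $\lambda\ne0$ with $\int G\sigma\,d\lambda=\int\check G\lambda\,d\sigma<\infty$. Under (C. 4), it carries $\lambda\ne0$ with $\int G\sigma\,d\lambda\le I(\sigma+\lambda)<\infty$. Both are absurd.

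Thus Corollary 1 contains Kishi's theorem within our class of kernels. It also applies when no non-zero measure has a bounded adjoint potential.

EXAMPLE 1. Let $E=[0,1]$. For each closed dyadic interval $D\subset E$, of length $|D|$, choose a continuous function $\varphi_D\ge0$ which vanishes at distance more than $|D|$ from $D$ and satisfies
$$\varphi_D\ge1\text{ on }D,\qquad \max\varphi_D\ge|D|^{-2},\qquad\int\varphi_D\,dx\le4|D| .$$
Put
$$N_0(x,y)=|x-y|^{-1/2}+\sum_D\varphi_D(x)\varphi_D(y),\qquad G(x,y)=\Big(2+\sin\frac1{x-y}\Big)N_0(x,y),$$
with the value $\infty$ on $\Delta$. The sum is locally finite off $\Delta$, so $G$ is a singular kernel. Its symmetric part $2N_0$ is of positive type, and Lebesgue measure has finite energy.

If $\mu\ne0$, every dyadic generation contains an interval $D$ with $\mu(D)\ge|D|\,|\mu|$. Hence $\sup\check G\mu\ge|\mu|/|D|$, and $\check G\mu$ is unbounded. So (C. 1) and (C. 2) fail, whereas Corollary 1 applies by (C. 3).

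EXAMPLE 2. Let $E=[0,1]^2$ and $N(z,z')=k(z-z')$, where
$$k(t,s)=(t^2+s^2)^{-1/4}+|t|^{-1/2}e^{-s^2/|t|}.$$
The second term is taken to be $0$ when $t=0$. This is a symmetric singular kernel.

Let $\mu_t$ be linear measure on $\{t\}\times[0,1]$. Then $N\mu_t\le3$ on $S\mu_t$, so $\mu_t$ is $3$-moderate. As $t\downarrow0$, we have $\mu_t\to\mu_0$ vaguely, but
$$N\mu_t(0,s)\to N\mu_0(0,s)+\sqrt\pi\qquad(0<s<1).$$
Since $\mu_0$ has finite energy, (L) fails. By Theorem 4, some kernel with symmetric part $N$ has no equilibrium measure on some compact subset of the square.

## § 7. Application to kernels of positive type

H. Cartan [2] proved that the positive measures of finite Newtonian energy form a complete cone. In the general theory this property is obtained from *consistency*, which is imposed as a separate hypothesis or derived from further assumptions such as the continuity principle ([5], [15]). For our kernels on a compact space, (2) makes such assumptions unnecessary.

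THEOREM 5. *Let $N$ be a symmetric kernel of positive type on $E$. If $\mu_n\to\mu$ vaguely and $\sup I(\mu_n)<\infty$, then*
$$\int N\mu_n\,d\lambda\to\int N\mu\,d\lambda$$
*for every $\lambda$ of finite energy. Thus $N$ is consistent, and the cone of measures of finite energy on $E$ is complete for the energy seminorm.*

PROOF. Atoms of $\lambda$ lie at points where $N(x,x)<\infty$. A finite sum of them has a finite continuous potential, and such sums approximate the atomic part of $\lambda$ in energy. By Schwarz's inequality, we may assume that $\lambda$ has no atoms.

Choose finitely many continuous functions $\varphi_i\ge0$, with supports of diameter at most $r$, such that $\sum\varphi_i^2=1$. The function $\chi(x,y)=\sum\varphi_i(x)\varphi_i(y)$ is at most $1$, equals $1$ on $\Delta$, and vanishes if $d(x,y)>r$. Schwarz's inequality gives
$$\iint\chi N\,d\lambda\,d\mu_n\le\sum_iI(\varphi_i\lambda)^{1/2}I(\varphi_i\mu_n)^{1/2}\le\Big(\iint_{d\le r}N\,d\lambda\,d\lambda\Big)^{1/2}I(\mu_n)^{1/2},$$
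and the same holds for $\mu$. By (2), these quantities are uniformly small for small $r$. The function $(1-2\chi)^+N$, understood as $0$ near $\Delta$, is finite and continuous, and it differs from $N$ by at most $2\chi N$. The asserted convergence follows.

A Cauchy sequence has bounded energies, and hence bounded masses. A vaguely convergent subsequence converges weakly in the energy space, by what has just been shown. The whole sequence therefore converges strongly to the same measure.

## § 8. Application to equality constraints

Let $F$, $\Phi$ and $g$ be as in §4. The question left open in [14], Remark 8, is the following.

PROBLEM II′. Find a measure $\mu$ on $E$ and a signed measure $\nu$ on $F$ such that
$$G\mu+\Phi\nu\ge f\ \text{ on }E,\qquad G\mu+\Phi\nu\le f\ \text{ on }S\mu,\qquad\check\Phi\mu=g\ \text{ on }F .$$

In [14], $G$ is an arbitrary finite real continuous function. When $G$ is a kernel in our sense, the first inequality is required n.e.

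Put $\mathscr F=\{\lambda\ge0;\ \check\Phi\lambda=g\}$, and let $E_0$ be the closure of the union of the supports of its members.

THEOREM 6. *The following conditions on $\Phi$ and $g$ are equivalent.*

(i) *Problem* II′ *is solvable for $G=0$ and every $f\in C(E)$.*

(ii) *The set $\mathscr F$ is non-empty; the restrictions of the functions $\Phi(\cdot,v)$ to $E_0$ span a finite-dimensional space; and there are signed measures $\nu_0$ and $\nu_1$ such that*
$$\Phi\nu_0=0\text{ on }E_0,\qquad\Phi\nu_0\ge1\text{ on }E\setminus E_0,\qquad\Phi\nu_1\ge1\text{ on }E .$$

(iii) *Problem* II′ *is solvable for every $f\in C(E)$ and every finite real continuous $G$. It is also solvable for every $f\in C(E)$ and every kernel $G$ which satisfies* (M) *and for which each non-empty open set contains a compact set of positive capacity.*

PROOF. It is clear that (iii) implies (i).

Assume (i). The choice $f=1$ shows that $\mathscr F\ne\emptyset$ and supplies $\nu_1$. If $E_0$ is empty, take $\nu_0=\nu_1$. Suppose that it is not.

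For a solution $(\mu,\nu)$ with $G=0$, we have $\Phi\nu\ge f$ and
$$\int\Phi\nu\,d\lambda=\int g\,d\nu=\int f\,d\mu\qquad(\lambda\in\mathscr F).$$
Consequently
$$\Phi\nu=f\ \text{ on }E_0\quad\text{whenever }\int f\,d\lambda\text{ is constant on }\mathscr F. \tag{10}$$

Introduce the distance $d'(x,y)=d(x,y)+\max_v|\Phi(x,v)-\Phi(y,v)|$, which defines the topology of $E$, and take $f=d'(\cdot,E_0)^{1/2}$. By (10), $\Phi\nu=0$ on $E_0$. Hence $f\le\Phi\nu\le\|\nu\|f^2$, where $\|\nu\|$ is the total variation. Outside $E_0$ this gives $\|\nu\|f\ge1$, so we may take $\nu_0=\|\nu\|\nu$.

The operator $\nu\mapsto\Phi\nu|_{E_0}$ is compact by Ascoli's theorem. If a function belongs to the closure of its range, any continuous extension to $E$ has constant integral on $\mathscr F$. By (10) the range is therefore closed, and so it is finite-dimensional. This proves (ii).

Now assume (ii). If $E_0$ is empty, take $\mu=0$ and a large multiple of $\nu_1$. Otherwise $E_0=\{\Phi\nu_0<1\}$ is open and closed. It suffices to solve the problem on $E_0$, because adding a large multiple of $\nu_0$ secures the first inequality outside $E_0$.

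If $G$ is finite and real, then $G(x,y)+t\,\Phi\nu_1(x)\Phi\nu_1(y)$ is a finite positive kernel for large $t$. It satisfies (M), and every point has positive capacity. The added term changes $G\mu$ only by a multiple of $\Phi\nu_1$. We need therefore only treat the kernels described in (iii).

The set $\mathscr F$ is bounded, since $|\lambda|\le\int g\,d\nu_1$ on it. A suitable countable convex combination of its members gives $\lambda_0\in\mathscr F$ with $S\lambda_0=E_0$. Choose $v_1,\dots,v_q$ so that the functions $\Phi(\cdot,v_j)|_{E_0}$ form a basis of the space in (ii). Comparison with $\lambda_0$ shows that a measure on $E_0$ belongs to $\mathscr F$ as soon as it satisfies the constraints at $v_1,\dots,v_q$.

For $R=1,2,\dots$, apply Theorem 2 on $E_0$, taking for $Y$ the signed measures on $\{v_1,\dots,v_q\}$ of norm at most $R$. Denote the solution by $(\mu_R,\nu_R)$. If $\|\nu_R\|<R$ for some $R$, then (5) gives all the constraints, and the proof is finished.

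Suppose that $\|\nu_R\|=R$ for every $R$. From (6) and $|\mu_R|^2\le I(\mu_R)\operatorname{cap}E$ we obtain $|\mu_R|=O(\sqrt R)$. Pass to a subsequence with $\nu_R/R\to\nu$. Then $\|\nu\|=1$, and (6) gives $\int g\,d\nu\le0$.

By (4), the measures $\mu_R/R$ are moderate with a common constant, and they tend to $0$. Dividing (3) by $R$ and using Theorem 1, we get $\Phi\nu\ge0$ n.e. on $E_0$. By the assumption on open sets, this holds everywhere on $E_0$. But
$$\int\Phi\nu\,d\lambda_0=\int g\,d\nu\le0 ,$$
so $\Phi\nu=0$ on $E_0$. This contradicts the choice of the basis.

REMARK 2. Let $E=F=[0,1]$, $\Phi(x,v)=e^{xv}$ and $g(v)=\int_0^1e^{xv}\,dx$. Then $E_0=E$, and the span in (ii) is infinite-dimensional. Hence Problem II′ is unsolvable for $G=0$ and some continuous $f$, although Lebesgue measure satisfies the constraints.
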